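\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,algorithm,float}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scenario}{Scenario}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\conc}{\mathbin\Vert}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\Model}{Model}

\title{Spoofing Generalization at Every Length:\\ How Often Can a Tester Be Fooled?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner spoofs generalization if it can release either an accurate model or a useless one, both fitting the training set, and a tester cannot tell which it chose. Moitra, Mossel and Sandon proved unconditionally that an efficient learner can fool all testers with a fixed polynomial running time. Their guarantee holds only at infinitely many input lengths. We show that how far it can be improved is governed by the size of the training set, which is about $n^{c+1}$ bits for $n^c$ examples of length $n$.
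\begin{enumerate}
\item[(1)] For $r<c+1$, such testers can be fooled at \emph{every} large length if they use $O(n^r)$ bits of memory or $O(n^r)$ random bits.
\item[(2)] For $b\ge c+1$, arbitrary testers running in time $O(n^b)$ can be fooled at one of the two lengths $n$ and $\lceil n^{b/(c+1)+\epsilon}\rceil$, for every large $n$.
\item[(3)] No relativizing argument improves either the threshold $c+1$ or the exponent $b/(c+1)$, even for spoofers whose time is exponential in the size of the training set.
\end{enumerate}
None of these results uses an unproven assumption. The oracle behind (3) also shows that an almost-everywhere time hierarchy for randomized promise problems cannot have a relativizing proof.
\end{abstract}

\section{Introduction}

Suppose that a model is published together with its training set, and that nobody else can obtain new labeled examples. Moitra, Mossel and Sandon \cite{MMS} asked whether one can still check that the model generalizes, and gave two negative answers. The first defeats all efficient testers and, like later work on undetectable backdoors \cite{GKVZ}, relies on cryptographic assumptions. The second, called \emph{weak spoofing}, needs no assumption at all. It only asks that the data source and the learner have a larger polynomial running time than the tester.

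Weak spoofing, however, only promises that each tester fails at infinitely many input lengths. This leaves room for the following situation.

\begin{scenario}
An agency audits models with a fixed program. The program can reread the training set as often as it likes, although the training set is too large to fit in its working memory. Told about weak spoofing, the agency replies that its program may fail at a few rare input lengths, but is reliable at all the others.
\end{scenario}

\noindent So we ask: \emph{At how many input lengths can a tester be fooled, if we make no assumptions?}

The same qualification runs through the study of randomized time. The hierarchy theorems for randomized algorithms with advice or on average \cite{FS04}, and for promise problems \cite{He}, give hardness infinitely often. The unconditional pseudorandom generator of Lu, Oliveira and Santhanam \cite{LOS} and the pseudodeterministic constructions of Chen et al.\ \cite{CLORS} also work infinitely often. More is known for nondeterministic time. There, Fortnow and Santhanam \cite{FS16} proved an almost-everywhere hierarchy for machines that guess sublinearly many bits, while Buhrman, Fortnow and Santhanam \cite{BFS} gave an oracle against a general almost-everywhere hierarchy.

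We prove results of both kinds for spoofing, with matching exponents.
\begin{enumerate}
\item[(1)] The agency is wrong. A tester whose memory, or whose supply of random bits, is polynomially smaller than the training set can be fooled at all large lengths. A larger tester can succeed only in isolated windows of lengths, whose width we bound.
\item[(2)] Relative to an oracle, larger testers do succeed against every efficient spoofer, throughout infinitely many windows of essentially that width.
\end{enumerate}

\subsection{Definitions and Main Results}

All exponents below are positive rational constants, and all algorithms are uniform and may be randomized. The number of examples at length $n$ is $m=\lceil n^c\rceil$.

\begin{definition}\label{def:spoofer}
A \emph{spoofer} with $n^c$ samples is a pair of algorithms $(D,L)$. On input $1^n$, the data source $D$ outputs a circuit that samples a distribution on $\bits^n$ and a circuit that computes a Boolean function $f$. The training set $T=((X_i,f(X_i)))_{i\le m}$ consists of independent examples from this distribution. The learner $L$ receives $T$ and a bit $v$, and outputs a circuit $\widehat f$. Writing $\acc(\widehat f)=\Pr_X[\widehat f(X)=f(X)]$, we require the following.
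\begin{enumerate}
\item $\widehat f(X_i)=f(X_i)$ for all $i\le m$.
\item If $v=1$, then $\acc(\widehat f)=1-o(1)$ with probability $1-o(1)$.
\item If $v=0$, then $\acc(\widehat f)=1/2\pm o(1)$ with probability $1-o(1)$.
\end{enumerate}
The spoofer is \emph{efficient} if $D$ and $L$ run in time polynomial in $n$.
\end{definition}

\begin{definition}
A \emph{tester} $A$ receives $(T,\widehat f)$ and outputs a bit. Its \emph{advantage} at length $n$ is
\[\bigl|\Pr[A(T,\widehat f)=1\mid v=1]-\Pr[A(T,\widehat f)=1\mid v=0]\bigr|.\]
It is a \emph{$(b,r)$-tester} if it runs in time $O(n^b)$ and either tosses $O(n^r)$ coins or uses $O(n^r)$ bits of memory. Memory means the whole configuration apart from the read-only input. A coin must be stored in memory if it is to be read again.
\end{definition}

\begin{remark}
For a uniformly random $v$, weak spoofing in the sense of \cite{MMS} amounts to asking that every tester within the time bound have advantage at most $1/3$ infinitely often. Their definition does not formally require the learner to choose which case holds, although all their learners do. Making $v$ an input strengthens our constructions. It is also needed for our lower bound, since otherwise the training set might simply not determine the accuracy. That statistical obstacle is studied by Gastpar et al.\ \cite{GNSW}.
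\end{remark}

Our first theorem removes ``infinitely often'' for testers that are smaller than the data.

\begin{theorem}\label{thm:every}
For all $c,b,k$ and all $r<c+1$, there is an efficient spoofer with $n^c$ samples against which every $(b,r)$-tester has advantage at most $n^{-k}$ for all sufficiently large $n$.
\end{theorem}

In particular, this covers all deterministic testers with a given polynomial running time. The second theorem places no restriction on memory or coins.

\begin{theorem}\label{thm:window}
Let $b\ge c+1$ and $b/(c+1)<\alpha\le\beta$. For every $k$ there are an efficient spoofer with $n^c$ samples and a set $G$ of lengths with the following properties.
\begin{enumerate}
\item Every tester running in time $O(n^b)$ has advantage at most $n^{-k}$ for all sufficiently large $n\in G$.
\item If $n$ is sufficiently large and $n\notin G$, then $G$ contains every integer in $[n^\alpha,n^\beta]$.
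\end{enumerate}
\end{theorem}

In both theorems the distribution is uniform on a subset of $\bits^n$. The model is a lookup table with $O(m)$ entries, so it is easy to read and to run. At every large length its accuracy is exactly $1$ or exactly $1/2$, as the learner chooses, except with probability $n^{-k}$.

The third theorem gives the matching limitation. In it, all algorithms and circuits may query an oracle, which is a fixed function from strings to shorter strings.

\begin{theorem}\label{thm:oracle}
There is an oracle relative to which the following holds. Let $b>c+1$ and $1\le\alpha<b/(c+1)$. Let $(D,L)$ be a spoofer with $n^c$ samples in which $D$ runs in time $2^{O(n^{c+1})}$ and $L$ has unlimited time. Then there is a tester that, for infinitely many $n$, has advantage at least $0.99$ at every length $N\in[n,n^\alpha]$. At length $N$ it evaluates $\widehat f$ on ten inputs and otherwise runs in time $O(N^b)$.
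\end{theorem}

Thus a relativizing argument can neither take $r>c+1$ in Theorem~\ref{thm:every} nor take $\alpha<b/(c+1)$ in Theorem~\ref{thm:window}, as long as the tester has time to run the model.

We should be precise about the scope of this barrier. For spoofers running in time $2^{O(n^{c+1})}$, Theorem~\ref{thm:every} holds relative to every oracle (Remark~\ref{rem:brute}), so $c+1$ is the exact threshold for relativizing arguments. To bring the spoofer down to polynomial time we use arithmetization, which does not relativize. We do not know whether Theorem~\ref{thm:oracle} extends to the algebraic oracles of \cite{AW}.

\subsection{Proof Ideas}

For Theorems~\ref{thm:every} and~\ref{thm:window} we keep the outline of \cite{MMS}. The target is a table, and the examples carry a message from which a sufficiently slow algorithm can recompute it. If certain polynomials are easy to evaluate, we calculate the testers' acceptance probabilities exactly and diagonalize. Otherwise, the first hard polynomial in a self-reducible sequence supplies a pseudorandom table.

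In \cite{MMS} the polynomials are permanents. The permanents needed for diagonalization are much larger than those that fit in the examples, so at a given length neither case need apply. We close this gap from both sides.

First, we arithmetize the diagonalization so that the number of variables depends on the testers' memory or coins, and not on their running time. Running time only affects the number of polynomials. This uses Shen's degree reduction \cite{Shen}, in the manner of Trevisan and Vadhan \cite{TV}; see \cite{CRTY} for another version with nearly linear overhead.

Second, we turn a polynomial in $R$ variables into a pseudorandom table using only $Rn^{\gamma+o(1)}+n^{c+o(1)}$ bits of seed, for an arbitrarily small $\gamma>0$. The seed is public, as in \cite{KMS}. We use a Nisan--Wigderson generator \cite{NW} whose sets have large intersections. The usual reconstruction would then need exponentially large lookup tables. However, these tables are restrictions of the same polynomial to far fewer variables, so we can apply the generator to them in turn. The idea of recursing on such tables is due to Impagliazzo, Shaltiel and Wigderson \cite{ISW}. Here the recursion has constant depth, which lets us place it inside the uniform learning argument of Impagliazzo and Wigderson \cite{IW}.

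For Theorem~\ref{thm:oracle}, the oracle gives the tester fresh examples, drawn from their conditional distribution given the training set. This is circular, because the data source can query the same oracle. Fallenstein, Taylor and Christiano \cite{FTC} resolve a similar circularity with a fixed point theorem, but their reflective oracles answer each query with fresh randomness. Ours must be a fixed table, and fixing a random table can change what its readers do. We therefore find a fixed point that simultaneously decides the distribution of the answers and which entries are read often. Those entries are set to zero. A comparison of two independent runs, in the spirit of the intersection queries of \cite{IR}, then shows that the remaining entries can be fixed at random.

\section{Proof of Unconditional Spoofing}

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and use $\conc$ for concatenation. Logarithms are in base two, and all lengths are assumed to be sufficiently large. Both theorems follow from one statement.

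\begin{proposition}\label{prop:main}
Let $1\le\alpha\le\beta$ and $r<\alpha(c+1)$. For all $b,k$ there are an efficient spoofer with $n^c$ samples and a set $G$ such that the following hold for all large $n$.
\begin{enumerate}
\item For each $v$, we have $\acc(\widehat f)=(1+v)/2$ with probability at least $1-n^{-k}$.
\item If $n^\alpha\le N\le n^\beta$, then $n\in G$ or $N\in G$.
\end{enumerate}
Moreover, every $(b,r)$-tester has advantage at most $n^{-k}$ for all sufficiently large $n\in G$.
\end{proposition}

Fix these constants. By increasing them if necessary, we may assume that $b$ and $k$ are integers and that $r\ge c$. Call $(n,N)$ \emph{admissible} if $n^\alpha\le N\le n^\beta$.

Let $A_1,A_2,\dots$ be a standard enumeration of randomized machines in which each appears twice, once marked ``coins'' and once marked ``memory.'' At length $n$ we stop a machine with output $0$ if it exceeds $n^{b+1}$ steps or $n^r\log n$ bits of its marked resource. Every $(b,r)$-tester agrees with some $A_e$ at all large lengths. So at length $n$ it suffices to fool $A_1,\dots,A_n$.

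The one substantial result we quote in this section is the following.

\begin{lemma}[Sudan, Trevisan and Vadhan \cite{STV}]\label{lem:stv}
There are a constant $C_0$ and a randomized algorithm with the following property. Given oracle access to $g:\F^d\to\F$, a degree bound $s$, and $\epsilon>C_0\sqrt{s/|\F|}$, it outputs a list of randomized oracle machines. If a polynomial of total degree at most $s$ agrees with $g$ on an $\epsilon$ fraction of $\F^d$, then with constant probability some machine on the list, with oracle $g$, computes that polynomial at every point with bounded error. The algorithm and the machines run in time $\mathrm{poly}(d,s,\log|\F|,1/\epsilon)$.
\end{lemma}

We need it in the standard form below. We fix a representation of each field of order $2^t$ as the vector space $\F_2^t$, and write $\langle\cdot,\cdot\rangle$ for the inner product modulo two.

\begin{lemma}\label{lem:decode}
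There are a constant $C$ and a randomized algorithm with the following property. Let $|\F|=q=2^t\ge(R/\eta)^C$, and let $Q$ be a polynomial over $\F$ with $d\le R$ variables and total degree at most $R^2$. Suppose that a circuit $H$ satisfies
\[\Pr_{x\in\F^d,\ u\in\F_2^t}[H(x,u)=\langle Q(x),u\rangle]\ge 1/2+\eta.\]
Given $H$, the parameters, an integer $N$ and oracle access to $Q$, the algorithm runs in time $\mathrm{poly}(|H|,q,N)$. With probability at least $1-2^{-N}$ it outputs a circuit without oracle gates that computes $Q$ everywhere.
\end{lemma}

\begin{proof}
For at least an $\eta$ fraction of $x$, the function $H(x,\cdot)$ has agreement at least $1/2+\eta/2$ with $\langle Q(x),\cdot\rangle$. By Parseval's identity, at most $\eta^{-2}$ linear functions have this much agreement with $H(x,\cdot)$, and we can list them by exhaustive search. So for some $j\le\eta^{-2}$, the $j$th member of the list is $Q(x)$ for an $\eta^3$ fraction of $x$.

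Apply Lemma~\ref{lem:stv} $O(N)$ times for each $j$. Amplify each machine by taking a majority of $O(Rt+N)$ runs, and fix its coins at random. This gives a list of circuits, one of which computes $Q$. By comparing them with $Q$ at random points, select one that errs on at most a $1/(10(R^2+1))$ fraction of inputs. For any $x$, interpolation from $R^2+1$ other points of a random line through $x$ now recovers $Q(x)$ with probability at least $9/10$. Amplify and fix the coins once more. Each step can be made to fail with probability at most $2^{-N}/4$.
\end{proof}

\subsection{Our construction}

At length $n$, let $K$ be the least power of two that is at least $2m$, and let $B$ be the largest power of two that is at most $m/\log^2 n$.

\begin{definition}
A \emph{task} of length $n$ is a pair $(z,y)$. The \emph{table} $y$ lies in $\bits^K$, and the \emph{message} $z=z_1\conc\cdots\conc z_B$ consists of $B$ pieces of $\lfloor n/2\rfloor$ bits each. The task's distribution is uniform on the $n$-bit strings
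\[a\conc p\conc z_p\conc 0\cdots0\qquad(a\in[K],\ p\in[B]),\]
and its target $f$ maps such a string to $y_a$.
\end{definition}

A message has $n^{c+1-o(1)}$ bits, and we pad shorter messages with zeros. The training set contains all its pieces except with probability at most
\begin{equation}\label{eq:coupon}
Be^{-m/B}\le me^{-\log^2 n}=n^{-\omega(1)}.
\end{equation}

Given a training set $T$ and a guess $y'$ for the table, we define $\Model(T,y',v)$ as follows. Overwrite the entries of $y'$ whose indices occur in $T$ with their labels. If $v=0$, also flip the first $K/2$ entries whose indices do not occur in $T$. Return a lookup circuit for the resulting table, in a fixed format. This model always fits $T$. If $y'=y$, its accuracy is exactly $(1+v)/2$.

Let $\Delta(z,y)\in[-1,1]^n$ be the vector with coordinates
\[\Delta_e(z,y)=\Pr[A_e(T,\Model(T,y,1))=1]-\Pr[A_e(T,\Model(T,y,0))=1],\]
where $T$ is drawn from the task $(z,y)$. Set $\delta=n^{-k-1}$. We call a distribution on tasks of length $n$ \emph{safe} if $\|\E\,\Delta(z,y)\|_\infty\le3\delta$.

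\begin{lemma}\label{lem:zero}
For every $z$, the average of $\Delta(z,y)$ over uniformly random $y$ is zero.
\end{lemma}

\begin{proof}
Fix the unlabeled examples, whose distribution does not depend on $y$. For either $v$, the table in the model is $y$ plus a fixed vector, so it is uniform. In both cases the labels are the entries of that table at the observed indices. The tester's input therefore has the same distribution for $v=0$ and $v=1$.
\end{proof}

\subsection{Overview}

A random table is safe, but the learner cannot recover it. We need a safe distribution in which the table can be computed from the message in polynomial time.

For each $n$ we construct a sequence of polynomials in $n^{r+o(1)}$ variables, each easily evaluated from its predecessors. Evaluating all of them yields a safe distribution of length $n$. For an admissible pair $(n,N)$, we then try to learn small circuits for these polynomials, one at a time, from the testers at length $N$. We get stuck only when we have found a safe distribution of length $N$. The condition $r<\alpha(c+1)$ ensures that the messages of this second distribution fit in the training set.

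\subsection{Case: The polynomials can all be evaluated}

We first write the diagonalization in a form that uses few variables.

\begin{definition}
A \emph{program of width $R$} is a list of instructions defining functions $g_1,g_2,\ldots$ from $\bits^R$ to $\bits$. Each function is a constant, a coordinate, the NAND of the first two coordinates, or a composition $g_j(g_{j_1}(x),\dots,g_{j_R}(x))$ of earlier functions.
\end{definition}

Suppose that a function of at most $R$ bits is computed by a circuit whose gates are NANDs or functions already in the program. We can append all its output bits to the program using one instruction per gate. Intermediate values are represented by functions, so they do not use up variables.

In particular, suppose that the bits of an integer-valued function $F(x,w)$ are in the program. Then we can append the bits of $\sum_wF(x,w)$ or of $\min_wF(x,w)$, where $w$ ranges over bit strings of a fixed length. To do so, eliminate one bit of $w$ at a time, by substituting $0$ and $1$ for it and combining the two results. The number of new instructions is polynomial in $R$ and the bit length of $F$.

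The greedy choice in the next proof is a variant of the diagonalization in \cite{MMS}.

\begin{lemma}\label{lem:diag}
Let $J=n^{2k+3}$, and let $z^j$ be the message $0\conc j$. In deterministic time $\mathrm{poly}(n)$ one can construct a program $\Pi_n$ of width $R=n^{r+o(1)}$ with the following property. At known positions it contains constant functions giving the bits of tables $y^1,\dots,y^J$, and the uniform distribution on the tasks $(z^j,y^j)$ is safe.
\end{lemma}

\begin{proof}
Fix $e\le n$, $j\le J$ and $v$. Let $w$ consist of the $m\log(KB)$ random bits that select the training examples. The input of $A_e$ on the task $(z^j,y)$ is an efficiently computable function of $(y,w)$.

We describe the state of $A_e$ at a given time by a string $\sigma$ of $O(n^r\log n)$ bits. For a machine marked ``memory,'' this is its configuration. For a machine marked ``coins,'' it is the list of coins used so far. We imagine that the machine is offered one coin at each of $\tau=n^{b+1}$ steps, and may ignore it. Given $(y,w)$, the time $i$, the state $\sigma$ and the offered coin $\omega$, we can efficiently compute the next state $\sigma_\omega$. For a machine marked ``coins,'' we do so by replaying the computation. The output at time $\tau$ is computed in the same way. Invalid states are handled arbitrarily.

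Let $F_i(y,w,\sigma)$ count the sequences of remaining coins that lead from state $\sigma$ at time $i$ to output $1$. Then $F_\tau$ has a polynomial-size circuit, and
\[F_i(y,w,\sigma)=F_{i+1}(y,w,\sigma_0)+F_{i+1}(y,w,\sigma_1).\]
These functions have $\tau+1$ output bits and $K+O(m\log n)+O(n^r\log n)=n^{r+o(1)}$ input bits. So we can append $F_\tau,\dots,F_0$ in this order. Substituting the initial state and summing over $w$, for both values of $v$, gives $2^{\tau+|w|}\Delta_e(z^j,y)$ as a function of $y$. We do this for all $e$ and $j$.

Now put $V_0=0$. For $j=1,\dots,J$, let $y^j$ be the lexicographically first table with
\[V_{j-1}\cdot\Delta(z^j,y^j)\le0,\qquad\text{and put}\qquad V_j=V_{j-1}+\Delta(z^j,y^j).\]
Such a table exists by Lemma~\ref{lem:zero}. It is the minimum over $y$ of the function that equals $y$, read as an integer, when the inequality holds, and equals $2^K$ otherwise. The bits of the suitably scaled vector $V_{j-1}$ are constant functions already in the program. So each step adds polynomially many instructions and no variables.

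Finally, $\|V_j\|_2^2\le\|V_{j-1}\|_2^2+n$. Hence $\|V_J/J\|_\infty\le\sqrt{n/J}=\delta$.
\end{proof}

\begin{remark}\label{rem:brute}
All the functions in $\Pi_n$ can be tabulated in time $2^R\mathrm{poly}(n)$, which is less than $2^{n^{c+1}}$ when $r<c+1$. With this much time, $D$ can output a random task $(z^j,y^j)$, and $L$ can read $j$ and recompute $y^j$. This argument also works for oracle testers, with the oracle tapes counted as memory. So the exponential-time version of Theorem~\ref{thm:every} relativizes.
\end{remark}

Next we replace the program by polynomials, without adding variables.

\begin{lemma}\label{lem:arith}
Over any finite field $\F$, the program $\Pi_n$ determines polynomials $P_1,\dots,P_s$ in $R$ variables, with $s=\mathrm{poly}(n)$, such that the following hold.
\begin{enumerate}
\item Each $P_i$ has total degree at most $R^2$.
\item Each $P_i$ can be evaluated, by an efficiently computable rule, using $O(1)$ field operations and at most $R+1$ evaluations of earlier polynomials.
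\item Each function in $\Pi_n$ agrees on $\bits^R$ with a multilinear $P_i$ at a known position.
\end{enumerate}
\end{lemma}

\begin{proof}
For the basic instructions use $0$, $1$, $x_i$ and $1-x_1x_2$. For a composition, first append the composition of the corresponding multilinear polynomials. It has total degree at most $R^2$ and the correct values on $\bits^R$. Then, for $i=1,\dots,R$, append
\[(1-x_i)\,P|_{x_i=0}+x_i\,P|_{x_i=1},\]
where $P$ is the last polynomial appended. This operation replaces every positive power of $x_i$ by $x_i$. It therefore preserves the values on $\bits^R$ and does not increase the degree. After $R$ steps the polynomial is multilinear.
\end{proof}

In particular, circuits for all the $P_i$, over any finite field, let us compute the tables $y^j$ by evaluating at the origin.

\subsection{Case: Some polynomial cannot be learned}

Fix an admissible pair $(n,N)$. In this subsection $R$ is the width of $\Pi_n$, while tasks, $K$, $\delta$ and $\Delta$ all refer to length $N$. Note that $R\le N^{r/\alpha+o(1)}$.

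Choose a constant $0<\gamma<1$ with $r/\alpha+\gamma<c+1$. Let $h$ be the least power of two that is at least $N^\gamma$, and put
\[\theta=\lceil c/\gamma\rceil+1,\qquad \eta=\frac{\delta}{8K}.\]
We take the polynomials $P_i$ over the smallest field $\F$ of order $q=2^t\ge(R/\eta)^C$. Thus $q=\mathrm{poly}(N)$ and $t=O(\log N)$. Since $h^\theta\ge K$, we may let $\phi_1,\dots,\phi_K$ be the first $K$ univariate polynomials over $\F_h$ of degree less than $\theta$. Any two of them agree at fewer than $\theta$ points.

A \emph{restriction} of $P_i$ is obtained by fixing some of its variables, possibly none, to elements of $\F$. It is described by $i$ and this partial assignment.

\begin{definition}
Let $Q$ be a restriction of $P_i$ with $d$ free variables. Divide these in a fixed way into $h$ blocks, indexed by $\F_h$, each of size at most $\lceil d/h\rceil$. Empty blocks are allowed. The distribution $\mathcal T(Q)$ on tasks is sampled as follows.
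\begin{enumerate}
\item For all $j,\ell\in\F_h$, choose a uniform assignment $\xi_{j,\ell}$ to block $j$.
\item For each $a\in[K]$, choose a uniform $u_a\in\F_2^t$. Let $x^a\in\F^d$ be the point whose $j$th block is $\xi_{j,\phi_a(j)}$.
\item Set $y_a=\langle Q(x^a),u_a\rangle$ for each $a$.
\item Let $z$ consist of the bit $1$, the integer $n$, the description of $Q$, and all the $\xi_{j,\ell}$ and $u_a$.
\end{enumerate}
\end{definition}

This message has $O(hRt+Kt)\le N^{r/\alpha+\gamma+o(1)}+N^{c+o(1)}$ bits, so it fits in the $N^{c+1-o(1)}$ bits available. If $\mathcal T(Q)$ is not safe, then $Q$ can be predicted from restrictions with fewer variables.

\begin{lemma}\label{lem:predict}
Suppose that $|\E_{\mathcal T(Q)}\Delta_e|\ge\delta$, and that we are given $e\le N$ and the sign of this expectation. With oracle access to $Q$, we can find in time $\mathrm{poly}(N)$ fewer than $K$ restrictions of $Q$, each with at most $\theta\lceil d/h\rceil$ free variables, and a circuit $H$ with gates for these restrictions. With probability at least $1-2^{-N}$,
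\[\Pr_{x,u}[H(x,u)=\langle Q(x),u\rangle]\ge1/2+\eta.\]
\end{lemma}

\begin{proof}
By complementing the output of $A_e$ if necessary, assume that the sign is positive. Consider the following test of a task $(z,y)$. Draw $T$ and a uniform bit $v$, and accept if $A_e(T,\Model(T,y,v))=v$. It accepts with probability $1/2+\Delta_e(z,y)/2$.

Draw $(z,y)$ from $\mathcal T(Q)$. Let $p_a$ be the acceptance probability when all entries of $y$ after the first $a$ are replaced by independent random bits. Then $p_K\ge1/2+\delta/2$, and $p_0=1/2$ by Lemma~\ref{lem:zero}.

We predict $y_a$ in the usual way. Run the test with $y_a,\dots,y_K$ replaced by random bits. Output the bit placed in position $a$ if the test accepts, and its complement otherwise. This is correct with probability $1/2+p_a-p_{a-1}$. For uniform $a\in[K]$, it is correct with probability at least $1/2+\delta/(2K)=1/2+4\eta$.

Call all the random choices other than $(x^a,u_a)$ the \emph{context}. It consists of $a$, the $\xi_{j,\ell}$ with $\ell\ne\phi_a(j)$, the other $u_{a'}$, the replacement bits and the coins of the test. Given the context, $(x^a,u_a)$ is uniform. By averaging, a random context has conditional success probability at least $1/2+3\eta$ with probability at least $\eta$. Sample $\lceil 2N/\eta\rceil$ contexts, use the oracle for $Q$ to estimate each success probability to within $\eta$, and keep the best. Except with probability $2^{-N}$, its success probability is at least $1/2+\eta$.

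With the context fixed, the predictor is a function of $(x^a,u_a)$. It can write down $z$ directly, and it only needs $Q$ in order to find $Q(x^{a'})$ for $a'<a$. Block $j$ of $x^{a'}$ is fixed by the context unless $\phi_{a'}(j)=\phi_a(j)$, which happens for fewer than $\theta$ values of $j$. So $Q(x^{a'})$ is a restriction of $Q$ with at most $\theta\lceil d/h\rceil$ free variables, evaluated on part of $x^a$. This gives $H$.
\end{proof}

We now apply the same reasoning to these smaller restrictions.

\begin{algorithm}[H]
\caption{\textsc{Compress}$(Q)$}
\textbf{Input:} A restriction $Q$ of $P_i$ with $d$ free variables, and oracle access to $P_i$.

\textbf{Output:} A circuit for $Q$ without oracle gates, unless the algorithm gets stuck.
\begin{enumerate}
\item If $d\le\theta$, return a lookup circuit containing all $q^d$ values of $Q$.
\item Estimate every coordinate of $\E_{\mathcal T(Q)}\Delta$ to within $\delta$ by sampling. If all estimates have absolute value at most $2\delta$, abort all pending calls and report ``stuck at $Q$.''
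\item Otherwise, apply Lemma~\ref{lem:predict} to a coordinate whose estimate exceeds $2\delta$ in absolute value. Let $H$ be the resulting circuit.
\item Call \textsc{Compress} on each restriction used by $H$, and substitute the resulting circuits into $H$.
\item Apply Lemma~\ref{lem:decode} to $H$ and return its output.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Learn}$(n,N)$}
\begin{enumerate}
\item For $i=1,\dots,s$, run \textsc{Compress}$(P_i)$. Answer its queries to $P_i$ using Lemma~\ref{lem:arith} and the circuits already found.
\item If a call gets stuck at $Q$, stop and return the description of $Q$ and the circuits for $P_1,\dots,P_{i-1}$.
\item If no call gets stuck, report ``complete'' and return all $s$ circuits.
\end{enumerate}
\end{algorithm}

The \emph{progress} of a run is the number of circuits it returns. A run is \emph{sound} if these circuits are all correct and, in the event that it is stuck at $Q$, the distribution $\mathcal T(Q)$ is safe. After a sound run gets stuck at a restriction $Q$ of $P_i$, we can still evaluate $Q$ efficiently from the circuits for $P_1,\dots,P_{i-1}$.

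\begin{lemma}\label{lem:learn}
\textsc{Learn}$(n,N)$ runs in time $\mathrm{poly}(N)$ and is sound with probability $1-\mathrm{poly}(N)2^{-N}$.
\end{lemma}

\begin{proof}
We first bound the depth of the recursion. If $d>h$, each recursive call has at most $2\theta d/h\le d/\sqrt h$ free variables. If $d\le h$, each has at most $\theta$ and ends in step 1. Since $R\le N^{c+1}$, the depth is at most $2(c+1)/\gamma+2$, a constant. Each call makes fewer than $K$ recursive calls, so there are polynomially many in total.

Let $S_j$ bound the size of a circuit returned by a call with at most $j$ levels of recursion below it. Then $S_0=\mathrm{poly}(N)$, and Lemmas~\ref{lem:predict} and~\ref{lem:decode} give $S_{j+1}=\mathrm{poly}(N,S_j)$. The circuits for $P_1,\dots,P_{i-1}$ are used only to answer queries, and are never built into the circuit for $P_i$. So a single polynomial in $N$, independent of $i$, bounds the sizes of all returned circuits. Each query can therefore be answered in polynomial time, which proves the time bound.

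Suppose that no estimate and no application of Lemma~\ref{lem:predict} or~\ref{lem:decode} has failed so far. Then all circuits found so far are correct, the hypotheses of the next step hold, and that step fails with probability at most $2^{-N}$, provided that step 2 uses a sufficiently large polynomial number of samples. If nothing ever fails and the run gets stuck at $Q$, then every coordinate of $\E_{\mathcal T(Q)}\Delta$ has absolute value at most $3\delta$. A union bound over the steps completes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:every} and~\ref{thm:window}}

A given length can be either member of an admissible pair, so we now call the current length $\nu$. A run of \textsc{Learn}$(n,N)$ is \emph{useful at $\nu$} if it is complete and $n=\nu$, or if it is stuck and $N=\nu$.

\begin{algorithm}[H]
\caption{$D(1^\nu)$}
\begin{enumerate}
\item For each admissible pair $(n,N)$ with $\nu\in\{n,N\}$, make $\nu$ independent runs of \textsc{Learn}$(n,N)$. Select the first run that is useful at $\nu$.
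\item If it is complete, output the task $(z^j,y^j)$ of Lemma~\ref{lem:diag} for a uniform $j\in[J]$.
\item If it is stuck at $Q$, output a fresh task from $\mathcal T(Q)$.
\item If no run is useful, output the task whose message and table are zero.
\end{enumerate}
\end{algorithm}

Let $W=\mathrm{poly}(\nu)$ be the total number of runs that $D$ makes.

\begin{algorithm}[H]
\caption{$L(T,v)$ at length $\nu$}
\begin{enumerate}
\item For each admissible pair $(n,N)$ with $\nu\in\{n,N\}$, make $W\nu^{k+1}$ independent runs of \textsc{Learn}$(n,N)$. For each pair, keep a run with the greatest progress.
\item Assemble the message $z$ from $T$.
\item If $z=z^j$ for some $j\ge1$, compute $y'=y^j$ from a complete run of any pair $(\nu,N)$.
\item If $z$ begins with $1$, read $n$, $Q$, the $\xi_{j,\ell}$ and the $u_a$ from it. Use the run kept for $(n,\nu)$ to compute $y'_a=\langle Q(x^a),u_a\rangle$ for every $a$.
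\item If $z$ is zero, or if a needed piece or circuit is missing, set $y'=0$.
\item Return $\Model(T,y',v)$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Every pair used at length $\nu$ satisfies $\nu^{1/\beta}\le n\le\nu\le N\le\nu^\beta$. So $D$ and $L$ are efficient by Lemma~\ref{lem:learn}. Put $\delta=\nu^{-k-1}$.

We claim that $y'$ equals the true table except with probability $2\delta$. By Lemma~\ref{lem:learn} and \eqref{eq:coupon}, all runs are sound and the message is recovered, except with probability $\nu^{-\omega(1)}$. Now compare one run of $D$ with the $W\nu^{k+1}$ runs of $L$ on the same pair. These runs are independent and identically distributed. By symmetry, the run of $D$ makes strictly more progress than all the others with probability at most $1/(W\nu^{k+1}+1)$. So, except with probability $\delta$, the learner makes at least as much progress as $D$ on every pair. It then has correct circuits for every polynomial that $D$ used, and computes the same table. This proves the claim, and with it part 1.

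Let $G$ be the set of $\nu$ for which some admissible pair produces a run useful at $\nu$ with probability at least $1/2$. Every run of \textsc{Learn}$(n,N)$ is useful at $n$ or at $N$, so one of these lengths lies in $G$. This is part 2.

Finally, let $\nu\in G$ be large. Except with probability $2^{-\nu}+\nu^{-\omega(1)}\le\delta$, the data source selects a sound and useful run. Conditioned on any such run, its task is drawn from a safe distribution. Thus $\|\E\Delta\|_\infty\le4\delta$ for the task output by $D$. Replacing the true table by $y'$ changes each of the two acceptance probabilities by at most $2\delta$. So each of $A_1,\dots,A_\nu$ has advantage at most $8\delta\le\nu^{-k}$. Every $(b,r)$-tester agrees with one of these machines once $\nu$ is large enough.
\end{proof}

Theorem~\ref{thm:every} is the case $\alpha=\beta=1$, in which part 2 says that $G$ contains every large length. Theorem~\ref{thm:window} is the case $r=b$, since a tester running in time $O(n^b)$ tosses $O(n^b)$ coins.

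\section{Limitations on unconditional spoofing}

Our plan for Theorem~\ref{thm:oracle} is to build an oracle that, at certain lengths, samples the output of any exponential-time algorithm. This includes algorithms that query the oracle itself.

\subsection{Constructing the oracle}

\begin{lemma}\label{lem:fixed}
Let $\ell\ge1$. For each $w\in\bits^\ell$, let $B_w$ be a randomized algorithm that reads at most $2^\ell$ entries of a table
\[Y:\bits^\ell\times\bits^{12\ell}\to\bits^\ell\]
and outputs a string in $\bits^\ell$. Then there is a table $Y$ such that, for every $w$, the distribution of $Y(w,u)$ for uniform $u$ is within total variation distance $2^{1-\ell}$ of the output distribution of $B_w^Y$.
\end{lemma}

\begin{proof}
Put $M=2^\ell$ and $\lambda=M^{-8}$. Let $\mu=(\mu_i)$ assign a probability distribution on $\bits^\ell$ to each position $i=(w,u)$. Write $Y\sim\mu$ for a table with independent entries drawn from these distributions. For $Y\sim\mu$, let $p_w(\mu)$ be the output distribution of $B_w^Y$, and let $h_{w,i}(\mu)$ be the probability that $B_w^Y$ reads position $i$. Both are taken over the table and the coins. Set
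\[h_i=\sum_w h_{w,i},\qquad t_i=\min(1,h_i/\lambda).\]
Since $\sum_ih_{w,i}\le M$ for each $w$, we have $\sum_it_i\le M^2/\lambda=M^{10}$.

Let $\mathbf e_0$ be the point mass at $0^\ell$, and define
\[\Phi(\mu)_i=t_i(\mu)\,\mathbf e_0+(1-t_i(\mu))\,p_w(\mu)\qquad\text{for }i=(w,u).\]
The quantities $p_w$ and $h_{w,i}$ are polynomials in $\mu$. So $\Phi$ is a continuous map from a finite product of simplices to itself, and Brouwer's theorem gives a fixed point $\mu$. We will show that $Y\sim\mu$ works with positive probability. The property of the fixed point that we need is that every entry with $h_i\ge\lambda$ is zero with certainty.

Fix $w$ and $\sigma\in\bits^\ell$, and define
\[F(Y)=\Pr[B_w^Y=\sigma],\qquad F'(Y)=\Pr_u[Y(w,u)=\sigma].\]
The first probability is over the coins alone. By definition, $\E F=p_w(\sigma)$. The fixed point equation gives
\[|\E F'-p_w(\sigma)|\le M^{-12}\sum_it_i\le M^{-2}.\]
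Also $\operatorname{Var}F'\le M^{-12}$, because $F'$ is an average of $M^{12}$ independent indicators.

We claim that $\operatorname{Var}F\le M^{-7}$. Run $B_w$ twice with independent coins, first on $Y$ and then on an independent table $Y'\sim\mu$. Both runs output $\sigma$ with probability $(\E F)^2$. Let $Y''$ agree with $Y$ on the positions read by the first run, and with $Y'$ elsewhere. Given the coins and everything the first run read, the unread entries of $Y$ are still independent with their original distributions. Hence $Y''$ has distribution $\mu$ and is independent of the coins. If we repeat both runs on $Y''$ with the same coins, they both output $\sigma$ with probability $\E[F^2]$.

The first run behaves identically on $Y$ and $Y''$. The second behaves identically on $Y'$ and $Y''$ unless the two original runs read a common position at which $Y$ and $Y'$ differ. Such a position must have $h_i<\lambda$. The original runs are independent, so
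\[\E[F^2]-(\E F)^2\le\sum_{i:\,h_i<\lambda}h_{w,i}^2\le\lambda\sum_ih_{w,i}\le M^{-7},\]
as claimed.

By Chebyshev's inequality, $F$ and $F'$ are both within $M^{-2}$ of their means except with probability $M^{-3}+M^{-8}$. There are $M^2$ pairs $(w,\sigma)$, and $M^{-1}+M^{-6}<1$. So some table has $|F-F'|\le3M^{-2}$ for all of these pairs. Summing over $\sigma$ bounds each total variation distance by $3/(2M)\le2^{1-\ell}$.
\end{proof}

We now define the oracle $O$. Let $\ell_1=1$ and $\ell_{j+1}=2^{\ell_j}$. Queries of length $13\ell_j$ are answered by a table $Y_j$ as in Lemma~\ref{lem:fixed}, and all other queries receive the empty string.

Suppose that $Y_1,\dots,Y_{j-1}$ have been chosen. For $w\in\bits^{\ell_j}$, let $B_w$ interpret $w$ as a padded encoding of a randomized oracle Turing machine and its input. It runs that machine for $2^{\ell_j}$ steps, and pads or truncates the output to $\ell_j$ bits. If $w$ is invalid or the machine does not halt, it outputs zeros. The machine has no time to write a query of length $13\ell_{j+1}$. So $B_w$ depends only on the tables already chosen and on at most $2^{\ell_j}$ entries of $Y_j$. We choose $Y_j$ by Lemma~\ref{lem:fixed}.

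Before returning to spoofing, we record a consequence for randomized time. It contrasts with the infinitely-often hierarchy for promise problems \cite{He}.

\begin{corollary}
Relative to $O$, for every promise problem solvable in randomized time $O(2^n)$, there is a randomized linear-time algorithm that solves it on all promised inputs of length $n$, for infinitely many $n$.
\end{corollary}

\begin{proof}
For large $j$ and $n=\ell_j/2$, the machine for the problem and its input fit in a string $w$ of length $\ell_j$. The first bit of $O(w\conc u)$, for random $u$, is then the correct answer with probability at least $2/3-o(1)$. Take a majority of a constant number of such queries.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Let $(D,L)$ be a spoofer as in the theorem, relative to $O$. We work at length $N$, with $m=\lceil N^c\rceil$. Let $\pi_T$ be the conditional distribution of one further labeled example given the training set $T$, where the probability includes the coins of $D$. The following algorithm samples from $\pi_T$ by rejection.

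\begin{algorithm}[H]
\caption{\textsc{Extend}$(T)$}
\begin{enumerate}
\item Repeat the following at most $I=2^{m(N+1)+N}$ times.
\begin{enumerate}
\item Run $D(1^N)$ with fresh coins, and draw $m+1$ labeled examples using its output.
\item If the first $m$ examples equal $T$, return the last one.
\end{enumerate}
\item Report failure.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Conditioned on not failing, \textsc{Extend}$(T)$ has output distribution exactly $\pi_T$. Let $p(T)$ be the probability of the training set $T$. There are at most $2^{m(N+1)}$ training sets, so the probability of failure, averaged over $T$, is
\[\sum_Tp(T)(1-p(T))^I\le\frac{2^{m(N+1)}}{I}=2^{-N}.\]
There is a constant $C_1$ such that \textsc{Extend} runs in time $2^{C_1N^{c+1}}$ and can be encoded, together with $T$, in $C_1N^{c+1}$ bits.

The tester finds the largest $\ell_j\le N^b$. If $\ell_j<C_1N^{c+1}$, it outputs $0$. Otherwise it encodes \textsc{Extend} and $T$ as a string $w$ of length $\ell_j$, and queries $O(w\conc u)$ for ten independent uniform strings $u\in\bits^{12\ell_j}$. It reads the first $N+1$ bits of each answer as a labeled example, and outputs $1$ exactly when $\widehat f$ is correct on all ten. Apart from the evaluations of $\widehat f$, this takes time $O(N^b)$.

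Consider a length at which the tester makes these queries. By the construction of $O$, replacing the answers with ten independent samples from $\pi_T$ changes its acceptance probability by at most $10(2^{1-\ell_j}+2^{-N})=o(1)$.

Fix $v$, and let $Z$ be the accuracy of $\widehat f$ under $\pi_T$. The oracle is fixed, and the learner sees only $T$ and its own coins. So, given $T$, the model $\widehat f$ is independent of the output of $D$. It follows that
\[Z=\E[\acc(\widehat f)\mid T,\widehat f\,].\]
By Jensen's inequality and Definition~\ref{def:spoofer},
\[\E\left|Z-\frac{1+v}{2}\right|\le\E\left|\acc(\widehat f)-\frac{1+v}{2}\right|=o(1).\]
The tester accepts with probability $\E[Z^{10}]\pm o(1)$. This is $1-o(1)$ when $v=1$, and $2^{-10}\pm o(1)$ when $v=0$. Its advantage is therefore at least $0.99$ at all large lengths of this kind.

It remains to identify these lengths. Let $n_j=\lceil\ell_j^{1/b}\rceil$. Since $\alpha(c+1)<b$, for all large $j$ every $N\in[n_j,n_j^\alpha]$ satisfies
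\[C_1N^{c+1}\le\ell_j\le N^b.\]
So the tester makes its queries, and has advantage at least $0.99$, throughout each of these windows.
\end{proof}

\end{document}
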